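# Small low-degree advantage plus noise is close to exact $k$-wise independence, with bounds for random binary quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest expected optimal value of a binary quadratic program (BQP) whose objective coefficients have given marginals and are $k$-wise independent. To show that such a bound is tight, one needs a distribution with exactly the right $k$-variate marginals, while natural constructions match them only approximately. We prove a general theorem that repairs the error.

Let the reference distribution be a product distribution on finite sets with marginal atoms bounded below, or the standard Gaussian. Suppose that polynomials of degree $K$ separate a distribution from the reference by at most $\eta$ standard deviations. After any fixed positive amount of noise, that distribution is within total variation distance $2\eta+\zeta$ of one that is exactly $k$-wise independent or, in the Gaussian case, matches all moments up to degree $k$. It suffices that $K$ be of order $k+\mathrm{polylog}(1/\zeta)$. No symmetry is assumed and the dimension does not enter. The previous bound on the Boolean cube, which uses degree $k$ and no noise, is $e^k\eta$.

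For identical nondegenerate subgaussian marginals, we deduce the order of the worst-case expected value of perfect information for quadratic assignment when $k$ is polynomially large. We do the same for the quadratic cluster problem with cluster size between $n^\gamma$ and $n^{1-\gamma}$ and $k\ge\log^2 n$, apart from one transition window where our bounds differ by a factor $O(\log n)$.

**Key words.** binary quadratic program, Fréchet class, $k$-wise independence, low-degree polynomials

**AMS subject classifications.** 90C09, 90C15, 60E15, 68Q87

## 1. Introduction

For a symmetric matrix $Q$ and a feasible set $\mathcal X\subseteq\{0,1\}^n$, write

$$\beta(Q)=\max\{x^TQx \mid x\in\mathcal X\}.\tag{1}$$

Natarajan, Shi and Toh [19] determined the largest value of $E\beta(\tilde Q)$ when only the univariate marginals of the random matrix $\tilde Q$ are known. Their closed forms for the quadratic assignment and quadratic cluster problems can lie far above the values under independence, and they ask how more distributional information would tighten the bound.

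The natural next step is to require that any $k$ coefficients be independent. Upper bounds then follow from moment inequalities. Tightness is the difficult part. For $k=1$, an extremal distribution selects a random feasible solution and makes its coefficients large. For larger $k$, planting a solution in this way disturbs a very large number of marginals slightly, and all of them have to be corrected at once. This paper shows that the correction is possible whenever a second moment quantity is small.

### 1.1. Literature Review

Bounds over distributions with fixed univariate marginals go back to Meilijson and Nadas [17] and Bertsimas, Natarajan and Teo [6]. Ramachandra and Natarajan [22] give tight probability bounds under pairwise independence, and Alon and Nussboim [3] study $k$-wise independent random graphs.

The distance from approximate to exact $k$-wise independence was studied by Alon, Goldreich and Mansour [2], Alon et al. [1], Rubinfeld and Xie [23], and O'Donnell and Zhao [21]. These bounds lose a factor at least exponential in $k$. Derksen et al. [8] show that distributions with small individual biases can behave very differently from $k$-wise independent ones, even after noise. Williamson [26] treats a related repair problem for symmetric distributions.

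The second moment quantity that we use is known in average-case complexity as the low-degree advantage (see Hopkins [12] and Kunisky, Wein and Bandeira [14]). It has been calculated for many planted problems. Hsieh et al. [13] ask what a small advantage rigorously implies after noise. They answer this for permutation-invariant distributions on the cube and for certain symmetric Gaussian statistics.

Much more is known about exact bounded independence and exact moment matching. They fool shallow circuits [5, 7] and Gaussian polynomial threshold functions [9], and they yield lower bounds for convex formulations [27]. Our theorem connects the approximate and exact notions. It does not imply hardness for all efficient algorithms, which can fail even under exact independence (see Mao [16]).

## 2. Main Problem

Let $\mu$ be the product of the marginals of the $N$ distinct random coefficients. Let $\Theta_k$ be the class of distributions whose $k$-variate marginals all agree with those of $\mu$. We are interested in

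$$\phi_k=\sup_{\theta\in\Theta_k}E_\theta\,\beta(\tilde Q).\tag{2}$$

The bound of [19] is $\phi_1$, while $\phi_N$ is the expected optimal value under independence.

The repair theorem covers two settings.

**(F)** The marginals have finite supports, and each marginal atom has probability at least $\alpha$. All distributions live on the product of these supports. A *polynomial of degree at most $k$* is a sum of functions that each depend on at most $k$ coordinates. Noise for time $t$ keeps each coordinate independently with probability $e^{-t}$ and otherwise redraws it from its marginal under $\mu$.

**(G)** The distribution $\mu$ is standard Gaussian on $\mathbb R^N$, and degree has its usual meaning. Noise maps $\omega$ to $e^{-t}\omega+\sqrt{1-e^{-2t}}\,g$ with an independent $g\sim\mu$. Here we put $\alpha=1$.

Let $\mathcal M_k$ consist of the distributions that give every polynomial of degree at most $k$ the same expectation as $\mu$. In (F) we have $\mathcal M_k=\Theta_k$.

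Expectations without a subscript, and all norms $\|\cdot\|_r$, refer to $\mu$. We write $T_t$ for the noise operator on functions. The operators $T_t$ form a self-adjoint Markov semigroup, and $T_t$ multiplies the orthogonal component of degree $j$ by $e^{-jt}$. For a distribution $\nu$, let $\nu_t$ be its law after noise, so that $E_{\nu_t}f=E_\nu T_tf$.

The *degree-$K$ advantage* of $\nu$ is

$$\eta_K(\nu)=\sup\{E_\nu q-Eq \mid \deg q\le K,\ \mathrm{Var}_\mu(q)\le1\}.\tag{3}$$

In (G) we assume that the moments involved are finite. Noise does not increase the advantage. For uniform signs $\sigma_1,\dots,\sigma_N$,

$$\eta_K(\nu)^2=\sum_{1\le|S|\le K}\Big(E_\nu\prod_{i\in S}\sigma_i\Big)^2.\tag{4}$$

### 2.1. Motivation

The difference

$$\Delta_k=\phi_k-\beta(E\tilde Q)\tag{5}$$

is the largest expected value of perfect information (EVPI) consistent with $k$-wise independence. Its decay in $k$ tells a decision maker how much independence must be assumed before the independent model gives the right order of EVPI.

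Our contributions are the following.

(a) In settings (F) and (G), Theorem 2 shows that a distribution with small advantage is, after noise, close to $\mathcal M_k$. For fixed noise and fixed $\alpha$, the required degree is linear in $k$ and the distance is linear in the advantage, up to a chosen additive error. Neither linear dependence can be improved.

(b) Corollary 3 shows that, for nonnegative coefficients with finite supports, $\phi_k$ remains an approximately valid bound when the higher-order marginals are only approximately correct.

(c) For identical subgaussian marginals, Theorems 10 and 11 give the order of $\Delta_k$ for the quadratic assignment and quadratic cluster problems in the ranges of Tables 1 and 2.

## 3. From approximate to exact marginals

The closest earlier result is the following.

**Lemma 1** (O'Donnell and Zhao [21]). *If $\mu$ is uniform on $\{-1,1\}^N$, every distribution $\nu$ is within total variation distance $e^k\eta_k(\nu)$ of $\Theta_k$.*

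This requires an exponentially small advantage, which planted distributions often lack. The next theorem removes the exponential factor.

**Theorem 2.** *There is an absolute constant $C$ with the following property in settings (F) and (G). Let $k\ge1$, let $\delta,\zeta\in(0,1]$, and let*

$$K\ge\Big(\frac{2}{\alpha\delta}\Big)^C\big(k+\log^C(1/\zeta)\big).$$

*Suppose that $\eta=\eta_K(\nu)\le1/\zeta$. Then for every $M\ge1$ there is a distribution $\theta\in\mathcal M_k$ such that*

$$\nu_\delta(A)\le M\theta(A)+2\eta M^{-2/5}+\zeta\qquad\text{for every event }A.\tag{6}$$

*In particular, $\nu_\delta$ is within total variation distance $2\eta+\zeta$ of $\mathcal M_k$.*

*Proof.* As in [21], duality reduces the statement to an inequality for nonnegative polynomials. We prove in Proposition 7 that every polynomial $p\ge0$ of degree at most $k$ with $Ep\le1$ satisfies

$$E_{\nu_\delta}\min(p,1)\le Ep+2\eta(Ep)^{2/5}+\zeta/2.\tag{7}$$

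Put $\varepsilon=2\eta M^{-2/5}+\zeta$. We may assume $\varepsilon<1$. Consider the measures $h\nu_\delta+\pi$, where $0\le h\le1$, $E_{\nu_\delta}h\ge1-\varepsilon$, and $\pi$ is a nonnegative measure with finite support. Their moments up to degree $k$ form a convex set in a finite-dimensional space. If this set contains the moments of $M\mu$, then $\theta=(h\nu_\delta+\pi)/M$ satisfies (6).

Otherwise, separation gives a nonzero polynomial $p$ of degree at most $k$ whose integral against each of these measures is at least $M\,Ep$. Since $\pi$ is arbitrary, $p\ge0$, and hence $Ep>0$.

Let $a$ be a $(1-\varepsilon)$-quantile of $p$ under $\nu_\delta$. Take $h=1$ on $\{p<a\}$ and $h=0$ on $\{p>a\}$, with $E_{\nu_\delta}h=1-\varepsilon$. Then $E_{\nu_\delta}[hp]\ge M\,Ep>0$, so $a>0$ and

$$E_{\nu_\delta}\min(p/a,1)=E_{\nu_\delta}[hp/a]+\varepsilon\ge M\,E[p/a]+\varepsilon .$$

The left side is at most $1$, so $E[p/a]\le1/M$. The display now contradicts (7) applied to $p/a$. ∎

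When $M$ is large, (6) is informative even for an advantage that is bounded but not small. When $M=1$, it shows that any $[0,1]$-valued test fooled by all of $\mathcal M_k$ with error $\varepsilon$ is fooled by $\nu_\delta$ with error $\varepsilon+2\eta+\zeta$.

Two examples on $\{-1,1\}^N$ show that the linear dependences are necessary.

- The density $1+\eta\sigma_1$, with $\eta\le 1$, has advantage $\eta$. After noise, its distance from $\Theta_1$ is $e^{-\delta}\eta/2$.
- Take $B$ independent blocks of $K+1$ signs, each conditioned to have product $1$. Then $\eta_K=0$. After noise, the average of the block products converges to $e^{-\delta(K+1)}$ as $B\to\infty$. Under any member of $\Theta_{2K+2}$, this average has mean $0$ and variance $1/B$. The distance from $\Theta_{2K+2}$ therefore tends to $1$.

**Corollary 3.** *In setting (F), suppose that the coefficients are nonnegative, and let $\beta_{\max}$ be the maximum of $\beta$ on their support. Under the assumptions of Theorem 2,*

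$$E_\nu\,\beta(\tilde Q)\le e^{\delta}\big(\phi_k+(2\eta+\zeta)\beta_{\max}\big).$$

*Proof.* Given $Q$, the noisy matrix has conditional mean at least $e^{-\delta}Q$ entrywise. The function $\beta$ is convex, monotone and positively homogeneous, so $E_{\nu_\delta}\beta\ge e^{-\delta}E_\nu\beta$. Now apply Theorem 2 with $M=1$. ∎

### 3.1. Polynomial approximation and truncation

Definition (3) gives $E_{\nu_\delta}p\le Ep+\eta\|p\|_2$, but $\|p\|_2$ may be exponential in $k$. To prove (7), we repeatedly cut off the large values of $p$ with smooth multipliers. Three lemmas are needed.

The first is a form of the heat smoothing estimate of Mendel and Naor [18]. We include a proof, following their complex-analytic method, that covers both of our settings.

**Lemma 4.** *For $f\in L^{16}$, $t\in(0,1]$ and an integer $D\ge1$, there is a polynomial $q$ of degree at most $D$ with*

$$\|T_tf-q\|_{16}\le \exp\big(-D(t/18)^8\big)\|f\|_{16}.$$

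*Proof.* By density and scaling, assume that $f$ is a polynomial with $\|f\|_{16}=1$. The operator $T_z$ contracts $L^2$ for $\mathrm{Re}\,z\ge0$ and contracts $L^\infty$ for real $z\ge0$. By Stein interpolation [24], it contracts $L^{16}$ in the sector $|\arg z|\le\pi/16$.

Let $\|h\|_{16/15}\le1$, with $h$ orthogonal to all polynomials of degree at most $D$. By duality it suffices to bound $\psi(t)$, where $\psi(z)=E[hT_zf]$. This is a polynomial in $e^{-z}$ containing only powers above $D$, and $|\psi|\le1$ in the sector.

Since $16\tan(\pi/16)>\pi$, periodicity gives $|\psi|\le1$ whenever $\mathrm{Re}\,z\ge16$. The Schwarz lemma then gives $|\psi|\le e^{-D}$ on the line $\mathrm{Re}\,z=17$.

Consider the triangle that this line cuts from the sector. On it $|z|<18$, and $\mathrm{Re}\,z^8=0$ on its two slanted sides. Hence $|\psi(z)\exp(D(z/18)^8)|\le1$ on the boundary. The maximum principle gives the same bound at $z=t$. ∎

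The second lemma preserves nonnegativity, at a cost polynomial in the logarithm of the accuracy. Approximation of nonnegative functions by low-degree squares also appears in the work of Lee, Raghavendra and Steurer [15].

**Lemma 5.** *Let $0\le Y\le1$, let $t\in(0,1]$, and let $J\ge1$ be an integer. There is a nonnegative polynomial $q$ of degree $O(J^9t^{-8})$ with $\|T_tY-q\|_8\le5\cdot4^{-J}$.*

*Proof.* Define $Y_0=Y$, $F_i=T_{t/J}Y_i$ and $Y_{i+1}=4F_i(1-F_i)$. All these functions take values in $[0,1]$. Iterating the identity $F_i=F_i^2+Y_{i+1}/4$ gives

$$T_tY=\sum_{i=0}^{J-1}4^{-i}\,T_{t(J-1-i)/J}(F_i^2)+4^{-J}Y_J .$$

Drop the last term, and use Lemma 4 to replace each $F_i$ by a polynomial within $4^{-J}$ in $L^{16}$. Each square changes by at most $3\cdot4^{-J}$ in $L^8$. Noise preserves nonnegativity and does not increase degree or norms, so the resulting sum is the required $q$. ∎

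The third lemma provides the cutoff. It rests on a pointwise form of hypercontractivity, which is well known for the Gaussian semigroup (see [4]).

**Lemma 6.** *Let $f\ge0$ be in $L^{16}$, let $u\in(0,1]$ and let $B\ge1$. Define*

$$v=\frac{(\alpha u/2)^{16}}{500},\qquad F=T_uf,\qquad G=\{T_vF\le B\},\qquad w=T_v\mathbf 1_G.\tag{8}$$

*Then $\|wF\|_{16}\le B\,\|f\|_{16}^{1/16}$.*

*Proof.* Put $r=256/241$. We first show that, pointwise,

$$T_v(F^{16})\le\big(T_{u+v}f^r\big)^{16/r}.\tag{9}$$

Fix a starting point. Let $Y$ be the result of noise for time $v$, and let $Z$ be the result of further noise for time $u$. Then (9) says that $h\mapsto E[h(Z)\mid Y]$ is a contraction from $L^r$ of the law of $Z$ to $L^{16}$ of the law of $Y$.

In (G), the squared correlation between corresponding coordinates of $Y$ and $Z$ is at most $v/u\le(r-1)/15$. The claim is then Gaussian hypercontractivity [20].

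In (F), such contractions tensorize by Minkowski's inequality, so it suffices to treat one coordinate. Every value of $Z$ has probability at least $\tau=\alpha u/2$. Normalize $h\ge0$ by $Eh(Z)=1$, so that $h\le1/\tau$. Put $\ell=\max h-\min h$ and $g(Y)=E[h(Z)\mid Y]$. Then

$$\mathrm{Var}\,h(Z)\ge\tau\ell^2/2,\qquad \mathrm{Var}\,g(Y)\le v\ell^2,$$

where the second bound holds because $Y$ differs from the starting value with probability at most $v$. Taylor's formula on $[0,1/\tau]$ and Bernoulli's inequality give

$$Eg(Y)^{16}\le1+120\tau^{-14}v\ell^2\le1+4(r-1)\tau^2\ell^2\le\big(Eh(Z)^r\big)^{16/r}.$$

This proves (9).

Since $1/r=15/16+1/256$, Hölder's inequality bounds the right side of (9) by $(T_{u+v}f)^{15}(T_{u+v}f^{16})^{1/16}$. Using $0\le w\le1$, self-adjointness and Jensen's inequality, we obtain

$$E(wF)^{16}\le E[wF^{16}]=E[\mathbf 1_GT_v(F^{16})]\le B^{15}\|f\|_{16}.\qquad∎$$

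### 3.2. The inequality for nonnegative polynomials

**Proposition 7.** *Under the assumptions of Theorem 2, inequality (7) holds for every polynomial $p\ge0$ of degree at most $k$ with $Ep\le1$.*

The proof carries a nonnegative function, which is analyzed under $\mu$, and a nearby polynomial, which is evaluated under $\nu_t$. In Step 1, the logarithm of the norm bound falls geometrically. Later rounds therefore need less accuracy and can use less noise, which keeps the degree linear in $k$. Turning a mean-square approximation into a one-sided bound by squaring is an idea from Bazzi [5] and Braverman [7].

*Proof.* Write $E_t=E_{\nu_t}$ and $y_-=\max(-y,0)$. Set $R=(10/\zeta)^{20}$, so that $1+\eta\le R$. For polynomials of degree at most $K/2$, definition (3) gives

$$E_tq^2\le R\|q\|_4^2.\tag{10}$$

For two such polynomials $q,\hat q$ and $b\in\{0,1\}$, Jensen's inequality and (10) give

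$$E_t\min(\hat q,b)\ge E_{t+u}\min(q,b)-R^{1/2}\|\hat q-T_uq\|_4.\tag{11}$$

All degrees are checked in Step 3.

*Step 1: reducing the norm to $R$.* Hypercontractivity [20, Chapters 10 and 11] gives $\|p\|_{16}\le(15/\alpha)^{k/2}\|p\|_2$. Together with the interpolation inequality

$$\|f\|_2\le\|f\|_1^{7/15}\|f\|_{16}^{8/15},\tag{12}$$

this yields $\|p\|_{16}\le(15/\alpha)^{2k}$.

Put $R_j=R^{4^j}$, and let $L\ge0$ be least with $R_L\ge(15/\alpha)^{2k}$. For $j=L,\dots,0$ we construct functions $f_j\ge0$, polynomials $q_j$ and times $t_j$ such that

$$Ef_j\le2,\qquad\|f_j\|_{16}\le R_j,\qquad\|q_j-f_j\|_4\le R_j^{-4},\qquad E_{t_j}(q_j)_-\le R_j^{-3}.\tag{13}$$

Start with $f_L=q_L=p$ and $t_L=\delta$.

Given the objects at index $j+1$, put

$$S=R_j,\qquad u=\frac{\delta}{4(L-j)^2},\qquad t_j=t_{j+1}-u .$$

Define $F,G,w$ by (8) with $f=f_{j+1}$ and $B=S^{1/2}$. By Lemma 4, choose polynomials $\hat F$ and $\hat w$ within $S^{-14}$ of $F$ and $w$ in $L^{16}$. With $\Lambda=S^{1/4}$, set

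$$f_j=w^2F+\Lambda(1-w)^2,\qquad q_j=\hat w^2\hat F+\Lambda(1-\hat w)^2 .$$

We check (13). By Markov's inequality, $E(1-w)=\mu(G^c)\le2/B$. Thus

$$Ef_j\le Ef_{j+1}+2S^{-1/4},$$

and these increments sum to at most $4R^{-1/4}$. Lemma 6 gives $\|f_j\|_{16}\le S^{3/4}+S^{1/4}\le S$. Hölder's inequality gives

$$\|q_j-f_j\|_4\le(3S^4+4+3\Lambda)S^{-14}\le S^{-4}.$$

Next, $\|\hat F-T_uq_{j+1}\|_4\le2S^{-14}$, so the error term in (11) is at most $S^{-12}$. Taking $b=0$ gives $E_{t_j}\hat F_-\le2S^{-12}$. By (10), $E_{t_j}\hat w^8\le256S$ and $E_{t_j}\hat F^2\le4S^9$. Therefore

$$E_{t_j}[\hat w^2\hat F_-]\le(E_{t_j}\hat F_-)^{1/2}(E_{t_j}\hat w^8)^{1/4}(E_{t_j}\hat F^2)^{1/4}\le8S^{-7/2}\le S^{-3}.\tag{14}$$

Since $(q_j)_-\le\hat w^2\hat F_-$, all of (13) holds.

For every real $z$ and every $y\ge0$,

$$z^2y+\Lambda(1-z)^2\ge\frac{\Lambda y}{\Lambda+y}\ge\min(y,1)-\frac1\Lambda .$$

Hence $\min(q_j,1)\ge\min(\hat F,1)-\Lambda^{-1}-\hat w^2\hat F_-$. By (14) and (11) with $b=1$,

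$$E_{t_j}\min(q_j,1)\ge E_{t_{j+1}}\min(q_{j+1},1)-2S^{-1/4}.$$

At the end of this step, $t_0\ge\delta/2$ and

$$Ef_0\le Ep+4R^{-1/4},\qquad E_\delta\min(p,1)\le E_{t_0}\min(q_0,1)+4R^{-1/4}.\tag{15}$$

*Step 2: reducing the norm to $3$.* Start from $(f,q,t)=(f_0,q_0,t_0)$ and perform $J=\lceil\log R\rceil$ rounds, each with $u=\delta/(2J)$. At the start of each round we will have $f\ge0$, $\|f\|_{16}\le R$ and $\|q-f\|_4\le R^{-4}$.

Define $F,G,w$ by (8) with $B=1$. Choose a polynomial $\hat F$ within $R^{-14}$ of $F$ in $L^{16}$. By Lemma 5, choose nonnegative polynomials $\hat w$ and $\check w$ within $R^{-14}$ of $w$ and $1-w$ in $L^8$. The new objects are

$$f'=1+w(F-1),\qquad q'=1+\hat w(\hat F-1),\qquad t'=t-u .$$

Then $f'\ge0$, and Hölder's inequality gives $\|q'-f'\|_4\le R^{-4}$. Self-adjointness and Lemma 6 give

$$Ef'=E\min(T_vF,1)\le\min(Ef,1),\qquad \|f'\|_{16}\le1+\|f\|_{16}^{1/16}\le\max\big(3,\|f\|_{16}/e\big).$$

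Since $\hat w$ and $\check w$ are nonnegative, the distance from $\hat w$ to $[0,1]$ is at most $|\hat w+\check w-1|$. It follows that

$$\min(q',1)\ge\min(\hat F,1)-|\hat w+\check w-1|\,|\hat F-1| .$$

By the Cauchy–Schwarz inequality and (10), the last product has expectation at most $4R^{-12}$ under $\nu_{t'}$. Also $\|\hat F-T_uq\|_4\le2R^{-4}$. Thus (11) gives

$$E_{t'}\min(q',1)\ge E_t\min(q,1)-R^{-3}.$$

After $J$ rounds we have $t\ge0$, $\|f\|_{16}\le3$ and $Ef\le\min(Ef_0,1)$. By (3) and (12), the final polynomial satisfies

$$E_t\min(q,1)\le Eq+\eta\|q\|_2\le Ef+2\eta(Ef)^{2/5}+R^{-3}.$$

Combining this with (15), we get

$$E_\delta\min(p,1)\le Ep+2\eta(Ep)^{2/5}+8R^{-1/4}+4\eta R^{-1/10}+(J+1)R^{-3}.$$

Since $\eta\le1/\zeta$ and $R^{-1/10}=\zeta^2/100$, the last three terms sum to less than $\zeta/2$.

*Step 3: the degrees.* In Step 1, put $i=L-j\ge1$. Minimality of $L$ gives $\log R_j\le8\cdot4^{-i}k\log(15/\alpha)$. The approximations require relative error $R_j^{-18}$, and the noise times are at least $v$. By Lemma 4, their degrees are at most

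$$1+O(v^{-8}\log R_j)=1+O\big((\alpha\delta)^{-128}\,i^{256}4^{-i}\,k\log(15/\alpha)\big).$$

The factor $i^{256}4^{-i}$ is bounded by an absolute constant. In Step 2, the degrees are bounded by a fixed polynomial in $(\log R)/(\alpha\delta)$.

Each round builds its polynomial from fresh approximations, so degrees do not accumulate. If $D$ bounds the degrees of all the approximations, then $K\ge8\max(k,D)$ justifies every use of (3), (10) and (11). This holds when $C$ is large enough. ∎

## 4. Asymptotically tight instances of $\phi_k$

In this section $\tilde Q$ is symmetric with zero diagonal. Its entries above the diagonal have one fixed nondegenerate subgaussian marginal with mean $m$. Examples are the uniform, Bernoulli and normal distributions. Every feasible vector has exactly $s$ ones, so

$$\Delta_k=\phi_k-ms(s-1).$$

We fix $\gamma\in(0,1/2)$ and take $n$ sufficiently large. The positive constants $c$ and $C$, and those implied by $\asymp$, depend only on the marginal and on $\gamma$.

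The upper bounds come from standard moment arguments. The trace bound below is used for $k$-wise independent graphs in [3].

**Lemma 8.** *If $s\ge3$ and $k\ge3\log n$, then*

$$\Delta_k\le C\min\Big\{s\sqrt n,\ \frac{s^2\log n}{\sqrt{\min(k,s\log n)}}\Big\}.$$

*Proof.* Put $W=\tilde Q-E\tilde Q$. For $q=2\lceil\log n\rceil$ we have $x^TWx\le s(\mathrm{tr}\,W^q)^{1/q}$. The expected trace is the same as under independence. In that case, the operator norm exceeds $C(\sqrt n+t)$ with probability at most $4e^{-t^2}$ (see [25, Section 4.4]). This gives the first bound.

For the second, let $q$ be the largest even integer at most $\min(k,s\log n)$, and put $\ell=\lfloor q/\log n\rfloor\in[2,s]$. Averaging over the $\ell$-subsets of the support of $x$ gives

$$\frac{x^TWx}{s(s-1)}\le\max_{|U|=\ell}\frac{\mathbf 1_U^TW\mathbf 1_U}{\ell(\ell-1)} .$$

Each term on the right has the same $q$th moment as under independence, so its $L^q$ norm is at most $C\sqrt q/\ell$. There are at most $n^\ell\le e^q$ terms. Their expected maximum is therefore at most $C\sqrt q/\ell=O(\log n/\sqrt q)$. ∎

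Theorem 2 reduces lower bounds to a calculation with two independent planted matrices. We write $\langle V,V'\rangle=\sum_{a<b}V_{ab}V'_{ab}$.

**Lemma 9.** *There is an absolute integer constant $C_0$ with the following property. Let $k\ge2$. Let $(V,x)$ be random, where $x\in\mathcal X$ and $V$ is symmetric with zero diagonal and entries in $[-1,1]$. Let $V'$ be an independent copy of $V$. If*

$$\sum_{j=1}^{C_0k}\frac{E\langle V,V'\rangle^j}{j!}\le10^{-4}\qquad\text{and}\qquad P(x^TVx\ge g)\ge\frac12,\tag{16}$$

*then $\Delta_k\ge d(g/9-3s)$, where $d>0$ depends only on the marginal.*

*Proof.* Given $(V,x)$, draw independent signs $\sigma_{ab}$ with means $V_{ab}$, and let $\nu$ be their law. Expanding $E\langle V,V'\rangle^j$ gives a sum of squares of moments of $V$, in which each set of $j$ distinct entries occurs $j!$ times. Thus (4) and (16) give $\eta_{C_0k}(\nu)\le1/100$.

Apply Theorem 2 with $\alpha=1/2$, $\delta=1$ and $\zeta=1/100$. For a suitable $C_0$, it yields a $k$-wise independent law $\theta$ of uniform signs within distance $0.03$ of $\nu_1$.

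After noise, and conditionally on $(V,x)$, the variable $x^T\sigma x$ has mean $x^TVx/e$ and variance at most $2s^2$. By Chebyshev's inequality, the event $\beta(\sigma)\ge g/e-3s$ has probability at least $7/18$ under $\nu_1$. It therefore has probability at least $1/3$ under $\theta$. Comparison with one fixed feasible vector and pairwise independence give $E_\theta\,\beta(\sigma)_-\le\sqrt2\,s$. Hence $E_\theta\,\beta(\sigma)\ge g/9-3s$.

Let $H$ be the quantile function of the marginal. Put $\tilde Q_{ab}=H(\tfrac12+\sigma_{ab}U_{ab})$, where $\sigma\sim\theta$ and the $U_{ab}$ are independent uniform variables on $(0,\tfrac12)$, independent of $\sigma$. This law belongs to $\Theta_k$. Moreover,

$$E[\tilde Q_{ab}\mid\sigma]=m+d\sigma_{ab},\qquad d=\int_{1/2}^1H-\int_0^{1/2}H>0 .$$

Convexity of $\beta$ completes the proof. ∎

We also use a standard binomial estimate: the expected maximum of $B$ independent sums of $h$ uniform signs is at least $c\sqrt{h\log B}$ for $2\le B\le2^h$. By the last paragraph of the preceding proof, lower bounds for independent signs carry over to the given marginal.

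### 4.1. Quadratic assignment problem

Here there are $n^2$ binary variables, the feasible vectors are the permutation matrices, and $s=n$. For uniform marginals, the EVPI at $k=1$ has order $n^2$ by [19]. Under independence it is $O(n^{3/2}\sqrt{\log n})$ (see Frenk, van Houweninge and Rinnooy Kan [11]).

**Theorem 10.** *For the quadratic assignment problem with $k\ge n^\gamma$,*

$$\Delta_k\asymp\frac{n^2\log n}{\sqrt{\min(k,n\log n)}} .$$

*Proof.* The upper bound is Lemma 8 with $n^2$ variables.

For $k\le n\log n$, let $x$ be a uniform permutation matrix and put $V_{ab}=\lambda x_ax_b$ for $a\ne b$. The overlap $Z$ of two independent permutations satisfies

$$Ee^{uZ}=\sum_{i=0}^n\frac{(e^u-1)^i}{i!}\le\exp(e^u-1)\qquad(u>0).$$

We have $0\le\langle V,V'\rangle\le\lambda^2Z^2$ and $Z^{2j}\le(2j)!\,u^{-2j}e^{uZ}$. Taking $u=\log(1+j)$ gives

$$\frac{E\langle V,V'\rangle^j}{j!}\le\Big(\frac{2e\lambda^2j}{\log^2(1+j)}\Big)^j .$$

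So (16) holds with $\lambda=c\log k/\sqrt k$ and $g=\lambda n(n-1)$. Since $g/n\to\infty$, Lemma 9 gives the lower bound.

For $k\ge n\log n$, use independent signs. Fix the assignment of the first $\lfloor n/2\rfloor$ rows. For each of the next $\lfloor n/4\rfloor$ rows, choose the free column with the largest total interaction with this fixed part. Complete the assignment without examining any other entry. Each choice is among at least $n/4$ fresh independent sums and gains at least $c\sqrt{n\log n}$ in expectation. All unexamined entries have mean zero. ∎

Table 1: Order of the worst-case EVPI for quadratic assignment

| Independence | Order of $\Delta_k$ |
|---|---|
| $n^\gamma\le k\le n\log n$ | $n^2\log n/\sqrt k$ |
| $k\ge n\log n$ | $n^{3/2}\sqrt{\log n}$ |

### 4.2. Quadratic cluster problem

Now $\mathcal X$ consists of all vectors in $\{0,1\}^n$ with $s$ ones. This is the quadratic $k$-cluster problem of [19], with the cluster size renamed.

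**Theorem 11.** *Let $n^\gamma\le s\le n^{1-\gamma}$ and $k\ge\log^2n$. In each range of Table 2, $\Delta_k$ has the stated order. In the remaining window $s^2/n<k<s^2n^{\gamma-1}$,*

$$c\,\frac{s^2}{\sqrt k}\le\Delta_k\le C\,\frac{s^2\log n}{\sqrt k}.$$

Table 2: Order of the worst-case EVPI for the quadratic cluster problem, $k\ge\log^2n$

| Independence | Order of $\Delta_k$ |
|---|---|
| $k\le s^2/n$ | $s\sqrt n$ |
| $s^2n^{\gamma-1}\le k\le s\log n$ | $s^2\log n/\sqrt k$ |
| $k\ge s\log n$ | $s^{3/2}\sqrt{\log n}$ |

*Proof.* All the upper bounds follow from Lemma 8. For $k\le s\log n$, all the lower bounds follow from

$$\Delta_k\ge c\,\frac{s^2}{\sqrt k}\log\Big(1+\frac{\sqrt{kn}}{s}\Big),\tag{17}$$

which we now prove. The overlap calculation is of the kind used for sparse principal component analysis by Ding et al. [10].

Let $z_1,\dots,z_n$ be independent Bernoulli variables with mean $\rho=s/(2n)$. Put $y_a=z_a-\rho$ and $V_{ab}=\lambda y_ay_b$ for $a\ne b$. With probability tending to one, $z$ has between $0.4s$ and $0.6s$ ones. In that case, extend its support to a feasible $x$, and otherwise choose $x$ arbitrarily. On the first event,

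$$x^TVx\ge\lambda\big((0.4s-\rho s)^2-s\big)\ge\lambda s^2/20 .$$

Let $y'$ be an independent copy of $y$ and put $Z=\sum_ay_ay'_a$. Every term in the expansion of $EZ^{2j}$ is a square, so $E\langle V,V'\rangle^j\le\lambda^{2j}EZ^{2j}$. The summands of $Z$ are independent, centered and bounded by $1$, with total variance at most $b=s^2/n$. Hence

$$E\cosh(uZ)\le\exp\big(b(e^u-1-u)\big).$$

Take $u=\log(1+\sqrt{j/b})$, for which the exponent is at most $j/2$. Since $Z^{2j}\le(2j)!\,u^{-2j}\cosh(uZ)$,

$$\frac{E\langle V,V'\rangle^j}{j!}\le\Big(\frac{4\lambda^2j}{\log^2(1+\sqrt{j/b})}\Big)^j .$$

The expression in parentheses increases with $j$. Thus (16) holds with

$$\lambda=\frac{c\log(1+\sqrt{k/b})}{\sqrt k},\qquad g=\frac{\lambda s^2}{20}.$$

Here $\lambda\le1$ for small $c$, because $k\ge\log^2n$. Also $g/s\ge c\sqrt{s/\log n}\to\infty$. Lemma 9 now gives (17).

For $k\ge s\log n$, use independent signs. Fix $\lfloor s/2\rfloor$ vertices, and divide the rest into $\lceil s/2\rceil$ groups of at least $n^\gamma$ vertices each. From each group, choose the vertex with the largest total weight to the fixed set. Each choice gains at least $c\sqrt{s\log n}$ in expectation, and the unexamined entries have mean zero. ∎

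The first row of Table 2 is a long plateau. For $s=n^{3/4}$, raising the independence from $\log^2n$ to $\sqrt n$ does not change the order of the worst-case EVPI, and the eigenvalue bound stays tight up to a constant. In this range the triangles alone contribute a positive constant to (4) for our planted distribution. Lemma 1 therefore gives no information there, while Theorem 2 applies.

## 5. Conclusions

For finite product distributions and for the Gaussian, we have shown that a distribution with small low-degree advantage is, after noise, close to one that matches low-degree expectations exactly. A second moment calculation for a planted model therefore produces a member of the corresponding Fréchet or moment class. For two classical BQPs, this gives the rate at which additional independence reduces the worst-case value of information.

Several questions remain open. The repaired distribution is obtained by duality, and we do not have an efficient way to sample it. We do not know what degree is needed without noise, or whether the dependence on the smallest atom can be removed. The leading constants in Tables 1 and 2, and the exact order in the transition window of Theorem 11, are also undetermined.
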